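\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\osc}{osc}

\title{Analyzing Spline Methods for Supply Function Equilibria via Local Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu and Campos-N\'a\~nez proposed two spline methods for computing supply
function equilibria and stated a convergence theorem for each. We analyze
both methods with local averages in place of interpolation. For the least
squares method (two firms, constant marginal costs, concave demand) we prove
their theorem in full: the errors in the first order conditions tend uniformly
to zero when first the price levels and then the knots are refined. The proof
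is elementary for knot intervals of comparable lengths, and uses two classical
spline estimates otherwise. Their theorem on the general method is false as
stated, and we give a counterexample. We then prove a corrected version. If
there is a piecewise smooth equilibrium whose jumps are of the type described
by Anderson and Hu, the optimal error at the controlled prices tends to zero.
If the splines are also constrained to be non-decreasing, limits of optimal
solutions satisfy the optimality conditions at every interior price where they
are differentiable.
\end{abstract}

\section{Introduction}

A firm that must bid before demand is known can offer a quantity for each
possible price. The Nash equilibria of the resulting game are the supply
function equilibria (SFE) of Klemperer and Meyer \cite{KM}, which have served
as a model of electricity markets since the work of Green and Newbery
\cite{GN}. They solve a system of ordinary differential equations (ODE),
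subject to monotonicity and capacity constraints, and with asymmetric firms
they usually have to be computed numerically.

Holmberg \cite{Ho} did this by shooting. Anderson and Hu \cite{AH} described
the regularity of equilibria, and computed piecewise linear approximations
with a nonlinear program. Yu and Campos-N\'a\~nez \cite{YC} introduced a spline
least squares method for duopolies, and a spline version of the nonlinear
program for general markets. Their main result is that both methods converge
(Theorems 2 and 3 of \cite{YC}). We know of no later proof of either theorem.

Both proofs in \cite{YC} compare the computed splines with an interpolant of
the equilibrium. The second also smooths the equilibrium, distinguishes cases
by the position of its nonsmooth points in the mesh, and interpolates the
multipliers. Each has a gap in the passage to uniform convergence. The first
infers it from convergence in $L^2$, and the second uses a modulus of
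continuity that depends on the mesh.

Our comparison spline simply takes sampled values as its B-spline
coefficients. This is Schoenberg's variation diminishing approximation
\cite{MS,dB}. The other tools are also classical. Inverse estimates are
standard in finite element analysis, and projection and least squares methods
with splines were studied for boundary value problems by de Boor \cite{dB66}
and Sammon \cite{Sa}, among others. Our averaging of optimality conditions is
a form of the convexity argument used to pass to limits in differential
inclusions \cite{AC}. We use none of the results of \cite{YC}.

In Section \ref{sec:ls} we prove Theorem 2 of \cite{YC} for arbitrary knots,
with the limits taken in the same order as there. The main observation is that
concavity of demand makes the $L^2$ error $o(\sqrt h)$ on a mesh of size $h$,
which is just enough for an inverse estimate. Section \ref{sec:general} treats
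the general method, under the regularity properties (E1) and (E2) stated there.
The optimality conditions survive averaging, so kinks need no separate
treatment. We prove less than Theorem 3 of \cite{YC} asserts, and Section
\ref{sec:example} shows that the full assertion is false.

\section{Convergence of the Least Squares Method}\label{sec:ls}

There are $m\ge2$ firms. Firm $i$ has a capacity $Cap_i>0$ and a convex,
non-decreasing, differentiable cost $C_i$, so $C_i'$ is continuous and
non-negative. Its supply function $s_i$ is non-decreasing, with values in
$[0,Cap_i]$. Demand at the price $p\ge0$ is $D(p)+\varepsilon$, where
$\varepsilon$ is a random shock and $D$ is strictly decreasing, concave and
continuously differentiable. These are the assumptions of \cite{YC}.

Take knots $a=\tau_0<\dots<\tau_n=b$, and let $h$ be the length of the longest
knot interval. Quadratic splines are $C^1$ and cubic splines are $C^2$, with no
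end conditions. Put $\xi_0=a$, $\xi_{n+1}=b$, and
$\xi_k=(\tau_{k-1}+\tau_k)/2$ for $1\le k\le n$. The quadratic B-splines
$B_0,\dots,B_{n+1}$ are non-negative and sum to one, and $B_k$ is supported
within $2h$ of $\xi_k$. Schoenberg's approximation and its derivative are
\[
Vw=\sum_{k=0}^{n+1}w(\xi_k)B_k,\qquad
(Vw)'=\sum_{k=0}^{n}\frac{w(\xi_{k+1})-w(\xi_k)}{\xi_{k+1}-\xi_k}\,H_k,
\]
where $H_k$ is the piecewise linear hat function at $\tau_k$
\cite[Chapters IX--XI]{dB}. Two properties can be read off these formulas.
\begin{enumerate}
\item[(V1)] $Vw(p)$ is an average of values of $w$ taken within $2h$ of $p$.
\item[(V2)] If $w$ is absolutely continuous, then $(Vw)'(p)=\int w'\kappa_p$.
Here $\kappa_p$ is a probability density, supported within $2h$ of $p$, that
does not depend on $w$.
\end{enumerate}

In this section there are two firms with constant marginal costs
$c_1,c_2<a$. Write $x_i=p-c_i$. The first order conditions are $Ls=f$, where
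\[
Lu=u'-Au,\qquad
A=\begin{pmatrix}0&1/x_2\\ 1/x_1&0\end{pmatrix},\qquad
f=\begin{pmatrix}D'\\ D'\end{pmatrix}.
\]
The method picks $N$ equally spaced prices $p_k$ across $[a,b]$, and returns
a pair $\hat s$ of cubic splines that minimizes
$\sum_k|L\hat s(p_k)-f(p_k)|^2$.

\begin{thm}\label{thm:ls}
For arbitrary knots and any choice of minimizers,
\[
\lim_{h\to0}\ \lim_{N\to\infty}\|L\hat s-f\|_\infty=0 .
\]
\end{thm}

For knot intervals of very unequal lengths we need two facts about quadratic
splines. Both hold with an absolute constant $K$, whatever the knots.
\begin{enumerate}
\item[(S1)] The $L^2$ projection $P$ onto the quadratic splines satisfies
$\|Pw\|_\infty\le K\|w\|_\infty$ (de Boor \cite{dB68}; see also \cite{dB81}).
\item[(S2)] Every $w\in C^3[a,b]$ is within $Kh^3\|w'''\|_\infty$ of a
quadratic spline in the uniform norm \cite[Chapter XII]{dB}.
\end{enumerate}
Below, $K$ denotes various constants that do not depend on the knots.

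\begin{proof}
Fix the knots and a basis of the image of the spline pairs under $L$. After
scaling, the normal equations for $L\hat s$ consist of Riemann sums, which
converge to the nonsingular normal equations for the $L^2$ norm. So as
$N\to\infty$ the error converges uniformly to $r=L\hat s-f$, where from now on
$\hat s$ minimizes $\|L\hat s-f\|_2$. We must show that $\|r\|_\infty\to0$.

\emph{Step 1: the mean square error.} Let $s$ be a $C^1$ solution of $Ls=f$.
Since $D'$ is monotone, $s'=As+f$ is continuous and of bounded variation.
Consider the pair of cubic splines $u(p)=s(a)+\int_a^pV(s')$. By (V1),
$|u_i'(p)-s_i'(p)|$ is at most the oscillation of $s_i'$ within $2h$ of $p$.
This oscillation is $o(1)$ uniformly, and its integral is at most $4h$ times
the variation of $s_i'$. Hence $\|u'-s'\|_2^2=o(h)$ and
$\|u-s\|_\infty=O(h)$, so
\[
\|r\|_2\le\|L(u-s)\|_2=o(\sqrt h).
\]

\emph{Step 2: an inverse estimate.} On a knot interval $I$, every cubic
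polynomial $q$ satisfies $\max_I|q|\le K|I|^{-1/2}\|q\|_{L^2(I)}$, by scaling
and equivalence of norms. Fix $t\in I$ and apply this to
\[
x_2\,\bigl(r_1+D'-D'(t)\bigr)=x_2\hat s_1'-\hat s_2-x_2D'(t),
\]
and likewise with the firms exchanged. As $x_1$ and $x_2$ lie between positive
constants,
\begin{equation}\label{eq:inverse}
\max_I|r|\le K\bigl(|I|^{-1/2}\|r\|_2+\osc_I D'\bigr).
\end{equation}
If the ratios $h/|I|$ stay bounded, the theorem is proved. In any case,
$r\to0$ uniformly on a longest knot interval $I^*$.

\emph{Step 3: arbitrary knots.} Put $R(p)=\int_p^bA^Tr$, and let $y$ solve
$Ly=r$, $y(a)=0$. Since $\|r\|_1\to0$, both tend uniformly to zero (for $y$,
by Gronwall's inequality). For every pair $v$ of cubic splines with $v(a)=0$,
the normal equations and integration by parts give
\[
0=\int_a^b r\cdot Lv=\int_a^b(r-R)\cdot v'.
\]
Thus $Pr=PR$. The function $\varphi=\hat s-s-y$ satisfies $L\varphi=0$, and
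$\hat s'=s'+\varphi'+r+Ay$. Apply $Q=\mathrm{Id}-P$, which annihilates
$\hat s'$ and $u'$. By (S1),
\begin{equation}\label{eq:split}
r+Q\varphi'=PR-Q(s'-u'+Ay)\longrightarrow0\quad\text{uniformly.}
\end{equation}
In particular $Q\varphi'\to0$ uniformly on $I^*$.

Differentiation shows that $W=x_2\varphi_1-x_1\varphi_2$ is constant, and that
$\varphi_1''=W/(x_1x_2^2)$ and $\varphi_2''=-W/(x_1^2x_2)$. So
$|\varphi_i^{(4)}|$ lies between two fixed positive multiples of $|W|$. The
third difference of $Q\varphi_1'$ across $I^*$, with step $h/3$, equals
$(h/3)^3\varphi_1^{(4)}(\zeta)$ for some $\zeta$, because $P\varphi_1'$ is
quadratic there. Together with (S1) and (S2), this gives
\[
\|Q\varphi'\|_\infty\le Kh^3|W|\le K'\max_{I^*}|Q\varphi'|\longrightarrow0 .
\]
By (\ref{eq:split}), $\|r\|_\infty\to0$.
\end{proof}

The order of the limits is the one used in the proof in \cite{YC}, and some
such convention is necessary. If the support of a B-spline contains no $p_k$,
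any multiple of it can be added to a minimizer.

\section{Convergence of the General Method}\label{sec:general}

We return to $m$ firms with general costs, on the price range
$[a,b]=[p_{min},p_{max}]$. Write
\[
g_i=\sum_{j\ne i}s_j'-D' .
\]
For non-decreasing supplies and $p>a$ we have $g_i(p)\ge-D'(p)>0$. With
$q=s_i(p)$ and $g=g_i(p)$, we say that the Karush--Kuhn--Tucker (KKT)
conditions of firm $i$ hold at $p$ \emph{within $\rho$} if there are
$\lambda,\mu\ge0$ such that
\begin{equation}\label{eq:kkt}
\bigl|q-(p-C_i'(q)-\lambda+\mu)g\bigr|\le\rho,\qquad
\lambda(Cap_i-q)\le\rho,\qquad \mu q\le\rho .
\end{equation}
For $q\in[0,Cap_i]$, the exact conditions are the case $\rho=0$. We omit market
clearing, which only identifies the shock that belongs to $p$.

It is convenient to replace the two multipliers by the \emph{markup}
$z=p-C_i'(q)-\lambda+\mu$. Given $z$, the smallest multipliers are the positive
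and negative parts of $x=p-C_i'(q)-z$. So for $q\in[0,Cap_i]$, the conditions
hold within $\rho$ exactly when some $z$ satisfies
\begin{equation}\label{eq:E}
E_i(p,q,g,z):=\max\bigl\{\,|q-zg|,\ x(Cap_i-q),\ -xq\,\bigr\}\le\rho .
\end{equation}
If $\rho=0$ and $g>0$, then $z=q/g$ lies in $[0,b]$, because $\mu=0$ whenever
$q>0$.

\subsection{The Nonsmooth Points of an Equilibrium}

We assume the following properties of the equilibrium. They express the
regularity that \cite{YC} takes from Anderson and Hu \cite{AH}.
\begin{enumerate}
\item[(E1)] Outside a finite set of prices, the $s_i$ are continuously
differentiable and satisfy the KKT conditions.
\item[(E2)] At an interior price where one supply function jumps, each of the
others is continuous, and equals either zero or its capacity.
\end{enumerate}
Only jumps need preparation. For a continuous equilibrium, the next
proposition holds with the equilibrium itself and $\rho=0$.

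\begin{prop}\label{prop:jump}
Suppose that an equilibrium satisfies (E1) and (E2). For every $\rho>0$ there
are absolutely continuous supply functions $\sigma_1,\dots,\sigma_m$ that
satisfy (\ref{eq:E}) almost everywhere, with measurable markups in $[0,b]$.
\end{prop}

\begin{proof}
Redefine $s$ at $a$ and $b$ by its one-sided limits, and let $z_i=s_i/g_i$.
Suppose that $s_1$, say, jumps by $J$ at $c$. Then $c>C_1'(s_1(c^+))$.
Otherwise $z_1\le p-c$ to the right of $c$, and the integrable function $g_1$
would be at least $J/(p-c)$ there.

On a short interval $(c-\eta,c)$, replace $s_1$ and $z_1$ by
\[
\tilde s_1=s_1+J\,\frac{p-c+\eta}{\eta},\qquad
\tilde z_1=p-C_1'(\tilde s_1),
\]
and put $\tilde s_1(c)=s_1(c^+)$. This removes the jump, and $\tilde z_1$ stays
above a positive constant as $\eta\to0$. Since $s_1<Cap_1$ on the interval,
$z_1\ge p-C_1'(s_1)\ge\tilde z_1$. Hence $\psi=\tilde s_1/\tilde z_1-g_1$ is
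non-negative and bounded independently of $\eta$. Add $\psi$ to the slope of
one other firm on this interval, so that firm 1 satisfies its conditions
exactly.

For $k\ne1$ these changes replace $g_k$ by some $\tilde g_k\ge g_k$. Put
$\tilde z_k=s_k/\tilde g_k\le z_k$. In $E_k(p,s_k,\tilde g_k,\tilde z_k)$ the
first entry is zero and the third has not increased. The second is unchanged if
$s_k(c)=0$, since then $\tilde z_k=z_k=0$. If $s_k(c)=Cap_k$, it is at most
$b\,(Cap_k-s_k(c-\eta))$, which tends to zero by (E2).

Do this at each of the finitely many jumps. The added slopes $\psi$ raise the
supplies by $O(\eta)$, and multiplying all supplies by a common factor
$\theta=1-O(\eta)$ restores the capacity bounds. With the markups kept fixed,
this factor turns $q-zg$ into $\theta(q-zg)+(1-\theta)zD'$. So these two
adjustments change each entry of (\ref{eq:E}) by $o(1)$, uniformly in $p$. It
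remains to take $\eta$ small.
\end{proof}

\subsection{Averaging the KKT Conditions}

The general method of \cite{YC} controls the midpoints $p_k=\xi_k$,
$1\le k\le n$. Over quadratic splines $\hat s_i$, it solves
\begin{equation}\label{eq:nlp}
\begin{aligned}
\min\quad&\rho\\
\text{s.t.}\quad&\hat s\text{ satisfies (\ref{eq:kkt}) at }p_k,
 &&\text{for all }i,k,\\
&\hat s_i(p_k)\le\hat s_i(p_{k+1}),&&\text{for all }i\text{ and }k<n,\\
&\hat s_i(a)\ge0,\quad\hat s_i(b)\le Cap_i,&&\text{for all }i.
\end{aligned}
\end{equation}
A variant recommended in \cite{YC} imposes \emph{full monotonicity}: the
B-spline coefficients of each $\hat s_i$ must be non-decreasing, or
equivalently $\hat s_i$ must be non-decreasing.

Our analysis rests on the following observation. Throughout, prices lie in
$[a,b]$ and quantities in $[0,Cap_i]$.

\begin{prop}\label{prop:avg}
For each $M$ there is a function $\omega_M$, with $\omega_M(\delta)\to0$ as
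$\delta\to0$, that has the following property. Let $\langle\cdot\rangle$ be the
mean under a probability distribution on quadruples $(p,q,g,z)$ with $g>0$,
$|z|\le M$ and $E_i(p,q,g,z)\le\rho$. Suppose that $|p-\bar p|\le\delta$ and
$|q-\bar q|\le\delta$ almost surely, and that
$|\langle g\rangle-\bar g|\le\delta$. Then some $\bar z\in[-M,M]$ satisfies
\[
E_i(\bar p,\bar q,\bar g,\bar z)\le\rho+\omega_M(\delta).
\]
\end{prop}

\begin{proof}
Take $\bar z=\langle zg\rangle/\langle g\rangle$, a weighted mean of $z$. Then
\[
|\bar q-\bar z\bar g|\le|\bar q-\langle q\rangle|+|\langle q-zg\rangle|
+M|\langle g\rangle-\bar g|\le\rho+(1+M)\delta .
\]
The other two entries of (\ref{eq:E}) are uniformly continuous in $(p,q,z)$ for
$|z|\le M$, so they are at most $\rho+o(1)$ at $(\bar p,\bar q,z)$ as
$\delta\to0$. They are affine in $z$, so the same bound holds at
$(\bar p,\bar q,\bar z)$.
\end{proof}

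\begin{thm}\label{thm:general}
Suppose that an equilibrium satisfies (E1) and (E2), and let $h\to0$ along an
arbitrary sequence of meshes.
\begin{enumerate}
\item[(a)] There are non-decreasing quadratic splines, with values in
$[0,Cap_i]$, that satisfy the KKT conditions within $o(1)$ uniformly on
$[a,b]$. In particular, the optimal value of (\ref{eq:nlp}) tends to zero, with
or without full monotonicity.
\item[(b)] Under full monotonicity, take optimal solutions, or any feasible
solutions with $\rho\to0$. They have a pointwise convergent subsequence, and
every such limit satisfies the KKT conditions exactly at each price in $(a,b)$
where it is differentiable.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Fix $\rho>0$, take $\sigma$ from Proposition \ref{prop:jump}, and put
$\hat s_i=V\sigma_i$. Its B-spline coefficients are non-decreasing and lie in
$[0,Cap_i]$. Given $\bar p\in[a,b]$, average the quadruples of $\sigma$ with the
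density $\kappa_{\bar p}$, and let
\[
\bar q=\hat s_i(\bar p),\qquad
\bar g=\sum_{j\ne i}\hat s_j'(\bar p)-D'(\bar p).
\]
By (V2), $\langle g\rangle-\bar g=D'(\bar p)-\langle D'\rangle$. By (V1) and the
uniform continuity of $\sigma_i$ and $D'$, Proposition \ref{prop:avg} applies
with $M=b$ and a $\delta$ that tends to zero with $h$, independently of
$\bar p$. So the conditions hold everywhere within $\rho+o(1)$, and $\rho$ was
arbitrary.

(b) Helly's selection theorem gives the subsequence. Let the limit $s^*$ be
differentiable at $\bar p\in(a,b)$, and let $\bar q$ and $\bar g$ now be the
values of $s_i^*$ and $\sum_{j\ne i}(s_j^*)'-D'$ there. Choose continuity points
$u,v$ of $s^*$ with $(a+\bar p)/2<u<\bar p<v<b$, and knots $\tau_k\to u$ and
$\tau_l\to v$. By monotonicity, $\hat s(\tau_k)\to s^*(u)$ and
$\hat s(\tau_l)\to s^*(v)$.

Average over the controlled prices between these knots, weighting each by the
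length of its knot interval. The midpoint rule is exact for linear functions,
so
\[
\langle\hat s_j'\rangle
=\frac{\hat s_j(\tau_l)-\hat s_j(\tau_k)}{\tau_l-\tau_k}
\longrightarrow\frac{s_j^*(v)-s_j^*(u)}{v-u}.
\]
For small $h$ these prices have $g\ge\gamma:=-D'((a+\bar p)/2)>0$, and so their
markups are bounded by $M=(Cap_i+1)/\gamma$. Given $\delta>0$, Proposition
\ref{prop:avg} therefore applies once $u,v$ are close to $\bar p$ and $h$ is
small. Letting $h\to0$ and then $\delta\to0$ gives
$\min_{|z|\le M}E_i(\bar p,\bar q,\bar g,z)=0$.
\end{proof}

The knots and the controlled prices need not avoid the nonsmooth points. If
the $s_i$, the $C_i'$ and $D'$ are Lipschitz, we can take $\sigma=s$ in part
(a), and the same proof bounds the optimal value by $O(h)$.

\section{A Counterexample}\label{sec:example}

Theorem 3 of \cite{YC} asserts that the optimal splines themselves satisfy the
KKT conditions within $o(1)$ at every price. This fails even for a polynomial
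equilibrium, equally spaced knots and full monotonicity. The cause is an
alternating error in the slopes that the midpoints do not detect, like the
parasitic solution of a two-step method for an ODE.

\begin{example}
Take two firms with zero costs and capacities 5. Let $D(p)=-p^2/2$, let the
price cap be 1, and let the shock range over $[0,13/2]$, so that
$[a,b]=[0,1]$. The function $s(p)=4p-p^2$ satisfies $s=p(s'-D')$. The profit
against it, $\varepsilon p-4p^2+p^3/2$, is concave on $[0,1]$. Hence $(s,s)$ is
an equilibrium.

Define $\alpha_0=\alpha_1=1$ and
\begin{equation}\label{eq:rec}
(4k-1)\alpha_{k+1}=6\alpha_k+(4k-3)\alpha_{k-1},\qquad k\ge1 .
\end{equation}
By induction, $1/3\le\alpha_{k+1}/\alpha_k\le3$. So
$d_k=\alpha_k+\alpha_{k+1}$ satisfies
\[
(4k-1)(d_k-d_{k-1})=6\alpha_k-2\alpha_{k-1}\in[0,\,4d_{k-1}].
\]
Thus $d_k$ is non-decreasing and $d_k/(4k+3)$ is non-increasing. In particular,
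$d_{n/2}\ge d_n/2$ for even $n$.

Let $\beta$ be the quadratic B-spline with knots $\pm\frac12,\pm\frac32$, and
put
\[
w(t)=\sum_{k\ge0}(-1)^k\alpha_k\,\beta\bigl(t-k+\tfrac12\bigr),\qquad t\ge0 .
\]
At $t=k-\frac12$ we have
\[
w=(-1)^k\,\frac{6\alpha_k-\alpha_{k-1}-\alpha_{k+1}}8,\qquad
w'=(-1)^k\,\frac{\alpha_{k-1}-\alpha_{k+1}}2,
\]
so (\ref{eq:rec}) says that $w+tw'=0$ there. At the integers, $|w'(k)|=d_k$,
$|w(k)|\le d_k/2$ and $w(0)=0$.

Now take the knots $k/n$ with $n$ even, and set
\[
e(p)=\frac{w(np)}{n\,d_n},\qquad \hat s_1=s+e,\qquad\hat s_2=s-e .
\]
Since $e(0)=0$, $|e'|\le1$ and $s'\ge2$, these quadratic splines are increasing,
with values in $[0,4]$. With zero multipliers, their errors in the first
condition of (\ref{eq:kkt}) are $|e+pe'|$, which vanishes at every controlled
price. So they are feasible with $\rho=0$, and hence optimal under either
monotonicity constraint. But at $p=1/2$,
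\[
|e+pe'|\ge\frac{(n-1)\,d_{n/2}}{2n\,d_n}\ge\frac18 .
\]
At this price $5/4\le\hat s_i\le9/4$ and $0<g_i\le9/2$. If (\ref{eq:kkt}) holds
there, then $\lambda,\mu\le\rho$, and so $1/8\le\rho+9\rho/2$. Whatever the
multipliers, the error at $p=1/2$ is therefore at least $1/44$ for every even
$n$.
\end{example}

\section{Conclusions}

One averaging operator serves for both methods. For the least squares method,
it combines with concavity of demand to give an $L^2$ error of $o(\sqrt h)$,
from which the convergence theorem of Yu and Campos-N\'a\~nez follows. The
estimates (S1) and (S2) enter only when the knot intervals have very unequal
lengths.

For the general method, the errors of optimal splines need not vanish between
the controlled prices. Under (E1) and (E2), averaging the markups shows that
they do vanish at those prices, and, under full monotonicity, that limits
satisfy the KKT conditions at their interior points of differentiability. We
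have not proved this last statement under the weaker monotonicity constraint
in (\ref{eq:nlp}), nor have we addressed whether the KKT conditions suffice for
a limit to be an equilibrium.

\end{document}
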